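\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bPsi}{\overline{\Psi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\textbf{Stable Probability Weighting by Products and Averages}\\[2mm]
\large Short Proofs of Double Robustness, Neyman Orthogonality, and
Finite-Sample Unbiasedness Under Limited Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, I give short proofs of the main large-sample and finite-sample
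theorems of Karapakula (2023) on ``Stable Probability Weighting'' (SPW). All of
the augmented SPW residuals for a binary treatment are instances of one product,
whose conditional mean takes a single substitution to compute. Double
robustness, its global version, and Neyman orthogonality can be read from the
result. The finite-sample set-estimator is an average of averages, with weights
determined by the treatment assignments. This shows that it is unbiased, even
conditionally on the assignments, without computing any assignment probability
or negative moment.
\end{abstract}

\section{Introduction}

Inverse probability weighting divides by the propensity score, and so it becomes
unstable when some units are almost never, or almost always, treated.
\citet{K}, henceforth K23, proposes two remedies. For large samples, it
constructs bounded residuals that identify the conditional average treatment
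effect. For finite stratified samples, it constructs a set-estimator that remains
defined when some treatment cells are empty.

K23 does not single out one theorem, so I treat the main result for each remedy.
The first says that the augmented residuals are stable, doubly robust, and Neyman
orthogonal without strict overlap. This is Theorem 4.7 of K23, with its
companions, Theorems 4.3, 4.4, 4.6, and 4.8--4.10. The second says that the
``Finite-Sample Stable Probability Weighting'' (FPW) set-estimator is unbiased.
This is Theorem 5.3 of K23. I prove both at full strength, using only elementary
properties of conditional expectation.\footnote{I also recover Theorems 4.1, 4.2,
5.1, and 5.2 of K23. The original proofs of Theorems 4.1 and 4.2 are already very
short, and I claim no saving for those two. The other results of K23, including
its multivalued large-sample extensions and its $p$-value bounds, are not
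revisited.}

The original proofs of the seven large-sample theorems contain four computations
of a conditional mean under misspecification and four expansions along a path of
nuisance functions. I replace these eight calculations with one. The step that
makes this possible is a factorization: the four-parameter polynomial that
multiplies the treatment effect in K23 equals $(W-a)(W-b)$, where $W$ is the
treatment indicator, $a$ is the working propensity score, and $b$ is an offset.
The whole residual then has $W-a$ as a factor.

Products of a treatment residual and an outcome residual are the estimating
functions of G-estimation \citep{RMN,R94}, and their double robustness is
classical \citep{RR}. See \citet[Section 3.2]{VJ} for an exposition, and
\citet{CEINR} for the relation between double robustness and orthogonality.
These ideas are not mine. My contribution is to show that the residuals of K23
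have this product form at all values of their arguments, including incorrect
ones. The closest unified treatment that I know is that of \citet{MDV}, who
derive a class of orthogonal learners from efficient influence functions; Remark
\ref{rem:mdv} compares the two classes. \citet{F} studies the variance-weighted
doubly robust pseudo-outcome and the product form of its bias.

The original proof of the finite-sample theorem takes a negative moment of the
binomial distribution from \citet{CS}, uses it to compute a bias, cancels the
bias against the probability of an empty cell, and then pools independent strata.
Conditioning on the assignments removes all four steps. Such conditioning is
standard in post-stratification \citep{HS,MSY}. \citet[equation (9) and Remark
1]{LW} note that the corresponding bound for a single stratum of two units is
conditionally valid. I apply the same idea directly to the pooled estimator.

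Section \ref{sec:setup} states the large-sample setting and the properties to be
proved. Section \ref{sec:spw} proves the large-sample results. Section
\ref{sec:fpw}, which can be read on its own, proves the finite-sample result.

\section{Observational Setup and Properties of Interest}
\label{sec:setup}

The observables are an outcome $Y$, covariates $X$, and a treatment
$W\in\{0,1\}$. The potential outcomes are $Y_0^*$ and $Y_1^*$. I suppress the
argument $X$ and write
\[
e=\E[W\mid X],\qquad \mu_w=\E[Y_w^*\mid X],\qquad \mu=(\mu_0,\mu_1),\qquad
\tau=\mu_1-\mu_0 .
\]

\begin{assumption}[Unconfoundedness, Population Overlap, and Bounded Outcomes]
\label{as:large}
Each $Y_w^*$ is bounded and is independent of $W$ given $X$. Moreover,
$Y=Y_W^*$ and $0<e<1$.
\end{assumption}

These are Assumptions 2.1--2.4 of K23, and they are in force throughout Section
\ref{sec:spw}. They give $\E[Y\mid X,W]=\mu_W$, that is,
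\begin{equation}\label{eq:reg}
Y=\mu_0+W\tau+\varepsilon,\qquad \E[\varepsilon\mid X,W]=0 .
\end{equation}
Statements about random variables hold almost surely. Expectations given $X$ are
taken under the conditional law, where functions of $X$ are constants and
$(Y,W)$ is bounded, so all such expectations below exist.

A \emph{residual} $\Psi(t,a,m)$ depends on the data and on working functions of
$X$: a candidate $t$ for $\tau$, a candidate $a\in(0,1)$ for $e$, and a candidate
$m=(m_0,m_1)$ for $\mu$. Let $\bPsi(t,a,m)=\E[\Psi(t,a,m)\mid X]$. The following
restate Definitions 4.1, 4.2, and 4.5--4.7 of K23.

\begin{definition}[SPW: Stable Probability Weighting]
A residual satisfies SPW if, at the true values of its arguments, it equals
\[
\cS\,\tau-\tilde s\,(W-e)\,Y+\xi ,
\]
where $\cS$ and $\xi$ are bounded functions of $(X,W)$, $\E[\xi\mid X]=0$, and
$\tilde s=\E[\cS\mid X]/[e(1-e)]$ is positive and bounded.
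\end{definition}

\begin{definition}[Neyman Orthogonality]
A residual is Neyman orthogonal if, for all directions $(\dot a,\dot m)$, the map
$u\mapsto\bPsi(\tau,e+u\dot a,\mu+u\dot m)$ has derivative zero at $u=0$.
\end{definition}

\begin{definition}[BDR, GDR: Basic and Global Double Robustness]
A residual satisfies BDR if, for all $t,a,m$,
\[
t=\tau\iff\bPsi(t,a,\mu)=\bPsi(t,e,m)=0 .
\]
It satisfies GDR if, in addition,
$\bPsi(t,a,\mu)=\bPsi(t,e,m)=\bPsi(t,e,\mu)$ for all $t,a,m$. The
``Augmented SPW'' (ASPW) principle means SPW together with BDR.
\end{definition}

\section{Stable Probability Weighting Residuals as Products}
\label{sec:spw}

Since $W^2=W$, any functions $a$ and $b$ of $X$ satisfy
\begin{equation}\label{eq:binary}
(W-a)(W-b)=(1-a-b)\,W+ab,\qquad\text{so}\qquad
\E[(W-e)(W-b)\mid X]=e(1-e).
\end{equation}

\subsection{Basic Conditional Moment Restrictions}

The first result contains Theorem 4.1 of K23. The proofs in Subsection
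\ref{sub:aspw} do not use it, but it shows why a product is the right form to
look for.

\begin{theorem}[Every SPW Residual Factors at the True Values]\label{thm:basic}
At the true values, an SPW residual has zero conditional mean and bounded
conditional variance, and it equals $(W-e)(g-\tilde s\,\varepsilon)$ for some
function $g$ of $X$.
\end{theorem}

\begin{proof}
By \eqref{eq:reg}, the residual is $f(W)-\tilde s\,(W-e)\,\varepsilon$, where
\[
f(W)=[\cS-\tilde s\,(W-e)W]\,\tau-\tilde s\,(W-e)\,\mu_0+\xi .
\]
Every term is bounded and has conditional mean zero. As $W$ is binary and $f(W)$
is centered, $f(W)=[f(1)-f(0)](W-e)$.
\end{proof}

\subsection{Double Robustness and Orthogonality from One Identity}
\label{sub:aspw}

I now keep the factor $W-a$ at incorrect values of the arguments as well.

\begin{theorem}[Robustness of Product Residuals]\label{thm:product}
Let $h=h(X,a)>0$ and $b=b(X,a)$ be continuous in $a\in(0,1)$, with $h(X,e)$ and
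$b(X,e)$ bounded. Then
\begin{equation}\label{eq:product}
\Psi(t,a,m)=h\,(W-a)\,\big[(W-b)\,t-Y+(1-b)\,m_0+b\,m_1\big]
\end{equation}
satisfies ASPW and is Neyman orthogonal. It satisfies GDR if the coefficient of
$t$, namely $\cS=h\,(W-a)(W-b)$, does not depend on $a$.
\end{theorem}

\begin{proof}
By \eqref{eq:reg}, the bracket equals $(W-b)(t-\tau)+\delta-\varepsilon$, where
$\delta=(1-b)(m_0-\mu_0)+b\,(m_1-\mu_1)$. Therefore
\begin{equation}\label{eq:main}
\boxed{\;\bPsi(t,a,m)=\E[\cS\mid X]\,(t-\tau)+h\,(e-a)\,\delta .\;}
\end{equation}

\emph{Double robustness.} The last term vanishes if $a=e$ or $m=\mu$. At $a=e$,
\eqref{eq:binary} gives $\E[\cS\mid X]=h\,e(1-e)>0$. This proves both directions
of BDR. If $\cS$ does not depend on $a$, the three means in the definition of GDR
all equal $\E[\cS\mid X](t-\tau)$.

\emph{Orthogonality.} Fix $X$ and take
$(t,a,m)=(\tau,e+u\dot a,\mu+u\dot m)$. As $u\to0$, both $h$ and $b$ stay
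bounded by continuity, while $e-a$ and $\delta$ are $O(u)$. Thus
$\bPsi=O(u^2)$.

\emph{SPW.} At the true values, take $\tilde s=h$ and
$\xi=h\,(W-e)[(1-b)\mu_0+b\mu_1]$. Then $\tilde s$, $\cS$, and $\xi$ are bounded,
$\E[\xi\mid X]=0$, and $\E[\cS\mid X]=\tilde s\,e(1-e)$.
\end{proof}

It remains to recognize the residuals of K23.

\begin{theorem}[The Augmented SPW Theorems of K23]\label{thm:aspw}
Each of the following residuals satisfies ASPW and is Neyman orthogonal. Those in
\textup{(iii)} and \textup{(iv)} also satisfy GDR.
\begin{enumerate}
\item[\textup{(i)}] Generalized non-inverse probability weighting (Theorems 4.4
and 4.7). For real numbers with $\vartheta_1+\vartheta_2=1$ and
$\vartheta_3+\vartheta_4=-1$,
\[
(\vartheta_1W+\vartheta_2a+\vartheta_3Wa+\vartheta_4a^2)\,t
-(W-a)\big[Y-m_0-(\vartheta_2+\vartheta_4a)(m_1-m_0)\big].
\]
\item[\textup{(ii)}] Weighted augmented inverse probability weighting (Theorem
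4.8):
\[
a(1-a)(t-m_1+m_0)-(W-a)(Y-m_W).
\]
\item[\textup{(iii)}] Its stabilized version (Theorem 4.9): the residual in
\textup{(ii)} times $r(1-r)/[a(1-a)]$, where $r=r(X)\in(0,1)$ is known and
$r(1-r)/[e(1-e)]$ is bounded.
\item[\textup{(iv)}] Known regions of limited overlap (Theorem 4.10):
\[
\big[rW+(1-r)(1-W)\big]\,t
-\Big[\frac{r}{1-a}+\frac{1-r}{a}\Big](W-a)\big[Y-r\,m_0-(1-r)\,m_1\big],
\]
where $r=r(X)\in\{0,1\}$ is known and, for a constant $p>0$, $e\le1-p$ where
$r=1$ and $e\ge p$ where $r=0$. The choices $r\equiv1$ and $r\equiv0$ give the
residuals for one-sided limited overlap (Theorems 4.3 and 4.6).
\end{enumerate}
\end{theorem}

\begin{proof}
Each residual is \eqref{eq:product} with the $h$ and $b$ below. The last column
comes from \eqref{eq:binary}; in the first row,
$1-a-b=\vartheta_1+\vartheta_3a$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
 & h & b & \cS=h\,(W-a)(W-b)\\ \hline
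\text{(i)} & 1 & \vartheta_2+\vartheta_4a &
(\vartheta_1+\vartheta_3a)W+\vartheta_2a+\vartheta_4a^2\\
\text{(ii)} & 1 & 1-a & a(1-a)\\
\text{(iii)} & r(1-r)/[a(1-a)] & 1-a & r(1-r)\\
\text{(iv), } r=1 & 1/(1-a) & 0 & W\\
\text{(iv), } r=0 & 1/a & 1 & 1-W
\end{array}
\]
For (i) and (iv), the terms without $t$ match as written. For (ii) and (iii),
rewrite the bracket in \eqref{eq:product} as $(W-b)(t-m_1+m_0)-(Y-m_W)$. In each
case $h>0$ and $b$ are continuous in $a$ and bounded at $a=e$. In (iii) and (iv),
$\cS$ does not involve $a$. Theorem \ref{thm:product} applies.
\end{proof}

\begin{remark}[Two Further Consequences of the Table]
Residual (ii) is the case $\vartheta=(0,1,0,-1)$ of residual (i), so Theorem 4.8
of K23 is a special case of its Theorem 4.7. Also, Theorem 4.2 of K23 concerns
the first-row $\cS$ at $a=e$, multiplied by $e^{\nu_1}(1-e)^{\nu_2}$ with
$\nu_1,\nu_2\ge0$. By \eqref{eq:binary}, its $\tilde s$ is this multiplier, which
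lies in $(0,1]$, so Theorem \ref{thm:basic} applies.
\end{remark}

\begin{remark}[Identification with an Incorrect Propensity Score]
BDR asks that two equations jointly determine $\tau$. Since
\[
\E[\cS\mid X]=h\,[\,e(1-a)(1-b)+(1-e)\,ab\,],
\]
either equation suffices when $0\le b\le1$, as in (ii)--(iv). This stronger
property can fail in (i). If $\vartheta=(-1,2,-1,0)$, $a=1/2$, and $e=2/3$, then
$\bPsi(t,a,\mu)=0$ for every $t$.
\end{remark}

\begin{remark}[Connection to Weighted Orthogonal Learners]\label{rem:mdv}
For a smooth weight $\lambda(a)>0$, the influence function in equation (7) of
\citet{MDV} is, up to sign and normalization, the product \eqref{eq:product} with
$h=\lambda/[a(1-a)]$ and $b=1-a-\lambda'/h$. Thus $h$ determines $b$ in their
class, and $h=1$ forces $b=a$. Letting $b$ vary freely is what covers all of (i)
and (ii).
\end{remark}

\section{Finite-Sample Stable Probability Weighting as an Average}
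\label{sec:fpw}

The treatment now takes values in any finite set $\mathbb W$. The units
$1,\dots,n$ are split into fixed strata $\cX_1,\dots,\cX_K$ of sizes $N_k\ge2$.
The target is $\theta=\sum_w\kappa_w\mu_w$ for given real numbers $\kappa_w$.

\begin{assumption}[Stratified Model]\label{as:finite}
The pairs $(Y_i,W_i)$ are independent across units, and $Y_i=Y^*_{W_i,i}$. Each
$W_i$ is independent of $(Y^*_{w,i})_{w\in\mathbb W}$, with
$\mathbb P\{W_i=w\}=\lambda_{w,k}\in(0,1)$ for $i\in\cX_k$. For all $i$,
$\E[Y^*_{w,i}]=\mu_w$, which lies in a known interval
$[\underline C_w,\overline C_w]$.
\end{assumption}

This is the model of Theorem 5.3 of K23.\footnote{Assumption 5.3 of K23 lets the
means differ between coarser groups of strata. The estimator there is defined
within one such group, as it is here.} With $\bW=(W_1,\dots,W_n)$, independence
across units and unconfoundedness give the counterpart of \eqref{eq:reg}:
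\begin{equation}\label{eq:reg2}
\E[Y_i\mid\bW]=\E[Y_i\mid W_i]=\mu_{W_i}.
\end{equation}

\begin{definition}[FPW Set-Estimator]
Let $J_{w,k}$ indicate that no unit in $\cX_k$ receives $w$. For
$c\in\mathbb R$, let
\[
\widetilde\mu_{w,k}=\sum_{i\in\cX_k}
\frac{\I\{W_i=w\}\,Y_i}{1+\sum_{j\in\cX_k\setminus\{i\}}\I\{W_j=w\}},
\qquad
\widehat\mu_{w,k}(c)=\widetilde\mu_{w,k}+c\,J_{w,k}.
\]
Set $\bar\mu_w(c)=\widehat\mu_{w,1}(c)$ if $K=1$, and otherwise
\begin{equation}\label{eq:fpw}
\bar\mu_w(c)=\sum_{k=1}^K\frac{N_k}{n}\Big[\widetilde\mu_{w,k}
+J_{w,k}\sum_{\ell\ne k}\frac{N_\ell}{n-N_k}\,\widehat\mu_{w,\ell}(c)\Big].
\end{equation}
The endpoints $\widehat\theta_l$ and $\widehat\theta_u$ are the minimum and
maximum of $\sum_w\kappa_wv_w$ over
$v_w\in[\bar\mu_w(\underline C_w),\bar\mu_w(\overline C_w)]$.
\end{definition}

This is the estimator of K23, with its sum over units grouped by stratum.

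\begin{theorem}[Conditional and Unconditional Unbiasedness of FPW]\label{thm:fpw}
Under Assumption \ref{as:finite},
$\E[\widehat\theta_l\mid\bW]\le\theta\le\E[\widehat\theta_u\mid\bW]$. In
particular, $\E[\widehat\theta_l]\le\theta\le\E[\widehat\theta_u]$, which is
Theorem 5.3 of K23.
\end{theorem}

\begin{proof}
When $W_i=w$, the denominator in $\widetilde\mu_{w,k}$ counts the units of
$\cX_k$ that receive $w$. So $\widehat\mu_{w,k}(c)$ is the mean outcome of those
units, or $c$ if there are none. The $k$th bracket in \eqref{eq:fpw} is either
that mean outcome or a weighted average of the $\widehat\mu_{w,\ell}(c)$. An
average of averages is an average, so
\[
\bar\mu_w(c)=\pi_w\,c+\sum_{i:\,W_i=w}\alpha_{w,i}\,Y_i ,
\]
where the weights are nonnegative, sum to one, and depend only on $\bW$. Hence
$\bar\mu_w$ is nondecreasing, and \eqref{eq:reg2} gives
\begin{equation}\label{eq:avg}
\E[\bar\mu_w(c)\mid\bW]=\pi_w\,c+(1-\pi_w)\,\mu_w .
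\end{equation}
As in K23, evaluate at $c=\mu_w$. Monotonicity gives
$\widehat\theta_l\le\sum_w\kappa_w\,\bar\mu_w(\mu_w)\le\widehat\theta_u$, and by
\eqref{eq:avg} the middle term has conditional mean $\theta$.
\end{proof}

\begin{remark}[The Intermediate Theorems of K23 Become Corollaries]
Applied to stratum $k$ alone, Theorem \ref{thm:fpw} shows that
$[\widehat\mu_{w,k}(\underline C_w),\widehat\mu_{w,k}(\overline C_w)]$ is
unbiased for $\mu_w$, which is Theorem 5.2 of K23. In that case $\pi_w=J_{w,k}$,
so \eqref{eq:avg} with $c=0$ gives
$\E[\widetilde\mu_{w,k}]-\mu_w=-(1-\lambda_{w,k})^{N_k}\mu_w$, which is Theorem
5.1 of K23.
\end{remark}

\begin{remark}[Arbitrary Assignment Mechanisms]
The proof uses only $\E[Y_i\mid\bW]=\mu_{W_i}$ and the bounds on $\mu_w$. Keeping
the common means $\mu_w$, the theorem therefore holds for any assignment vector
that is independent of the array of potential outcomes. Assignments may be
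dependent within and across strata, their probabilities may differ between units
or be zero, and strata may contain a single unit.
\end{remark}

\end{document}
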